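\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\mathbf{L}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\interior}{int}

\title{Motion Planning for Unit Discs with Revolving Areas:\\ Two Moves per Robot Suffice for Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ labeled unit-disc robots in a polygon with holes, whose $2n$ start and final positions are distinct and have \emph{revolving areas}. Agarwal, Geft, Halperin, and Taylor approximate the minimum total distance in this setting within a constant factor. Their plans are \emph{weakly-monotone}: the robots take turns, and a waiting robot steps aside whenever another one passes. A few robots may then do nearly all of the stepping aside. We ask whether this burden can be spread.

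Weakly-monotone plans cannot spread it. For the $p$-norm of the path lengths, $1<p\le\infty$, the best weakly-monotone plan is $\Theta(n^{(1-1/p)/2})$ times more expensive than the optimum in the worst case, and its cost is NP-hard to approximate within $n^{(1-1/p)/2-\eps}$.

Our main result is that one stopover per robot removes this loss. In polynomial time we compute a single plan, in which each robot changes its revolving area at most twice, that is an $O(1)$-approximation for every symmetric norm of the path lengths simultaneously. In particular, no robot travels more than a constant times the largest start-to-final geodesic distance. Finally, such plans exist for unit balls in any fixed dimension if the centers of the revolving areas are at distance at least $\sqrt5$ from the obstacles. In three dimensions the value $\sqrt5$ is best possible.
\end{abstract}

\section{Introduction}

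Robots that share a workspace spend part of their motion on getting out of each other's way. The total distance traveled measures how much of this extra motion there is, but not who performs it. The distinction matters when each robot runs on its own battery: a plan of small total length is useless if one robot cannot complete its part.

Revolving areas make this issue concrete. They give each robot enough room at its start and final positions to let another robot pass. Each such encounter costs both robots a constant distance. The passing robot can charge this to the progress it makes, which is why the total length can be approximated within a constant factor~\cite{AGHT}. The waiting robot makes no progress, and if it lives in a busy corridor it may have to step aside for almost every other robot.

We ask whether this imbalance is inherent. Is there always a plan in which no robot travels much farther than the longest of the individual shortest paths? Can the same plan have near-optimal total length? For discs in the plane we answer both questions affirmatively.

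\subparagraph{Related Work.}
Solomon and Halperin~\cite{SH} introduced revolving areas, for unit balls in any fixed dimension, and proved that a plan exists whenever each robot alone can reach its final position. Agarwal, Geft, Halperin, and Taylor~\cite{AGHT} obtained an $O(1)$-approximation of the total length in the plane, and proved that minimizing the total length over weakly-monotone plans is APX-hard. Their bound implies a factor of $O(n^{1-1/p})$ for the $p$-norm of the path lengths, and so $O(n)$ for the longest path. We know of no better guarantee for these objectives in this model. More recently, Farhana, Filtser, and Goldshtein~\cite{FFG} approximated the total length for labeled discs within $O(n)$ under a weaker separation between the robots, and Agarwal, Holmgren, and Steiger~\cite{AHS} studied near-optimal total length for a fixed number of robots.

The longest path has been controlled in other settings. Turpin et al.~\cite{Turpin} minimize it for \emph{unlabeled} robots under separation assumptions; see Solovey et al.~\cite{SYZH} for the total length in the unlabeled case. For well-separated labeled robots \emph{without obstacles}, Demaine et al.~\cite{Demaine} bound the makespan, and hence every path length, by a constant times the largest start-to-final distance. For robots on planar graphs, minimizing the longest path is NP-hard~\cite{Yu}.

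Solutions that are good for all norms at once are familiar from load balancing~\cite{AERW,GM}. We use the rounding method of Beck and Fiala~\cite{BF} and Karp et al.~\cite{KLRTVV}, which Srinivasan and Teo~\cite{ST} applied to choosing routes of low congestion. In our problem congestion may be unavoidable, since all routes may share one corridor. We use rounding to decide where the robots wait.

\subparagraph{Problem Statement.}
We follow the model of~\cite{AGHT}. The workspace $\W\subset\reals^2$ is a closed polygon with holes that has $m$ vertices. Points outside $\W$ are \emph{obstacle points}. Let $D_x$ be the unit disc centered at $x$, and let $\F=\{x: D_x\subseteq\W\}$ be the free space. Robot $R_i$, $1\le i\le n$, is a unit disc whose center has to move from $s_i$ to $f_i$. The $2n$ points $s_i,f_i$ are distinct, and we call them \emph{sites}. Each site $z$ is given with a \emph{revolving area}: a disc $A_z$ of radius $2$ and center $c_z$ such that $D_z\subseteq A_z\subseteq\W$ and $\interior A_z\cap D_y=\emptyset$ for all sites $y\ne z$. Revolving areas may overlap. For distinct sites $y,z$ we have
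\begin{equation}\label{eq:sep}
\norm{z-c_z}\le1,\qquad \norm{y-c_z}\ge3,\qquad \norm{c_y-c_z}\ge2,\qquad \norm{y-z}\ge2 .
\end{equation}
These data form an instance of \emph{multi-robot motion planning with revolving areas} (MRMP-RA).

A feasible \emph{plan} $\Pi=\{\pi_1,\dots,\pi_n\}$ consists of paths $\pi_i$ in $\F$ from $s_i$ to $f_i$, over a common time interval, with $\norm{\pi_i(t)-\pi_j(t)}\ge2$ for all $t$ and $i\ne j$. Its \emph{length vector} is $\len(\Pi)=(\ell(\pi_1),\dots,\ell(\pi_n))$, where $\ell$ denotes arc length. Let $d_i$ be the length of a shortest path in $\F$ from $s_i$ to $f_i$, and put $\dd=(d_1,\dots,d_n)$. We assume that all $d_i$ are finite, as otherwise there is no plan. A norm $N$ on $\reals^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors, so $N(\len(\Pi))\ge N(\dd)$ for every plan.

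The \emph{active interval} of $R_i$ is the open time interval that begins when $R_i$ first ceases to be contained in $A_{s_i}$ and ends when $R_i$ becomes contained in $A_{f_i}$ for good. A plan is \emph{weakly-monotone} if no two active intervals meet. By a \emph{move} we mean a time interval in which one robot goes from the revolving area it occupies to an unoccupied one, while every other robot remains inside the area it occupies. A \emph{$k$-move plan} is a sequence of moves, at most $k$ per robot, together with motions inside the occupied areas. Every one-move plan is weakly-monotone.

\subparagraph{Our Results.}
For $1\le p\le\infty$ put $\theta_p=\frac12(1-\frac1p)$. We prove three results.
\begin{description}
\item[(A) The price of weak monotonicity.] Fix $1<p\le\infty$ and $\eps>0$. In Section~\ref{sec:hard} we show that the best weakly-monotone plan can be $\Omega(n^{\theta_p})$ times worse in the $p$-norm than the best plan, and that its cost is NP-hard to approximate within $n^{\theta_p-\eps}$. The exponent is tight in both statements, since a weakly-monotone plan of cost $O(n^{\theta_p})\norm{\dd}_p$ can be computed in polynomial time (Proposition~\ref{prop:onemove}).

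\item[(B) One plan for all symmetric norms.] In Sections~\ref{sec:alg} and~\ref{sec:analysis} we compute in polynomial time a two-move plan $\Pi$ such that
\[
N(\len(\Pi))=O(1)\cdot N(\dd)\qquad\text{for every symmetric norm }N,
\]
with an absolute constant (Theorem~\ref{thm:main}). The $1$-norm recovers the approximation guarantee of~\cite{AGHT}. The $\infty$-norm gives a constant-factor approximation of the longest path, and more generally the $k$ longest paths have near-optimal total length for every $k$. The stronger requirement $\ell(\pi_i)=O(d_i)$ for each $i$ cannot be met by any plan in general (Proposition~\ref{prop:individual}).

A robot that has stepped aside too often leaves its start, follows the path of one of the robots that passed it, and waits at the vacated start of that robot. The difficulty is that these trips create new traffic, which may disturb the places where other robots wait. We therefore choose the order of the robots together with a fractional assignment of waiting places, and then round the assignment.

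\item[(C) Higher dimensions.] In Section~\ref{sec:dim} we show that plans as in (B) exist in every fixed dimension if the centers $c_z$ are at distance at least $\sqrt5$ from the obstacles. For every distance in $[2,\sqrt5)$ there are instances in $\reals^3$ in which some robot must travel $\Omega(n^{2/3})\cdot\max_i d_i$. Thus radius $2$, which guarantees feasibility in every dimension, suffices for (B) in the plane but not in $\reals^3$.
\end{description}

\section{Hardness of Norm-Optimal Weakly-Monotone MRMP-RA}\label{sec:hard}

A \emph{corridor} is the set of points within $L_\infty$-distance $1$ of an axis-parallel segment, its \emph{axis}. A \emph{cell} is an axis-parallel $4\times4$ square centered on the axis of a horizontal corridor. The boundary of a cell consists of walls, except for two \emph{doors} of width $2$ where the corridor enters and leaves. We first show that letting a robot through a cell always has a cost.

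\begin{lemma}\label{lem:cell}
Suppose that during a time interval the center of a robot crosses a cell from one door to the other, and that at some moment of this interval the center of another robot $R$ lies in the central $2\times2$ square of the cell. Then $R$ travels more than $1/6$ during the interval.
\end{lemma}

\begin{proof}
Let the cell be $[-2,2]^2$ and let $q=(q_1,q_2)\in[-1,1]^2$ be the given position of $R$. By symmetry, assume $q_1\le0\le q_2$. Join $q$ to the wall points $(-2,-1)$ and $(q_1,2)$. The two segments have length at most $2\sqrt2$, and together they separate the doors within the cell. The center of the crossing robot meets one of them, at distance at least $1$ from its wall endpoint and hence at most $2\sqrt2-1$ from $q$. At that moment $R$ is at distance at least $3-2\sqrt2>1/6$ from $q$.
\end{proof}

\subparagraph{Overall description.}
We use the layout of the 3SAT reduction of~\cite{AGHT}, with two changes. Each literal robot becomes a train of $k$ robots, and there are $k^2$ pivot robots, stored in two-dimensional rooms so that their paths stay short.

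Let $Q$ be a 3CNF formula. In this section only, $m$ denotes its number of clauses. Let $k\ge3m$ be an integer. From left to right, the workspace of the instance $\I(Q,k)$ consists of a room, one gadget for each variable occurring in $Q$, one gadget for each clause, and a second room. Consecutive parts are joined by a single horizontal corridor of constant length. Each room is a square of side $6k+6$ with a centered $k\times k$ grid of spacing $6$. The $k^2$ \emph{pivots} start at the grid points of the left room and end at those of the right room. Using the lines midway between the grid lines, a pivot can travel between its grid point and the exit of the room, along a path of length $O(k)$, while all other robots stand still.

\subparagraph{Gadgets.}
A gadget consists of two vertical corridors joined by parallel horizontal corridors, its \emph{passages}, whose axes are $6$ apart. A variable gadget has one passage for each of its two literals. A clause gadget has one passage for each of its three literal occurrences. For each occurrence of a literal there is a \emph{train} of $k$ robots. They start at the centers of $k$ cells on the passage of that literal in its variable gadget, and they end at the centers of $k$ cells on the passage of that occurrence in its clause gadget. Cell centers are at distance at least $6$ from each other and from the axes of the vertical corridors. As in~\cite{AGHT}, we sort the final positions from left to right, breaking ties arbitrarily, and place the starts within each passage in the corresponding order.

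All revolving areas are centered at their sites, and they are pairwise disjoint. The gadgets have total width $O(mk)$, so $d_i=O(mk)$ for all $i$. The number of robots is $n=k^2+3mk\le2k^2$.

\begin{lemma}\label{lem:yes}
If $Q$ is satisfiable, then $\I(Q,k)$ has a weakly-monotone plan $\Pi$ with $\norm{\len(\Pi)}_p=O(mk^{1+2/p})$.
\end{lemma}

\begin{proof}
The schedule is that of~\cite{AGHT}. Fix a satisfying assignment. Let $P$ be the route along the corridor axes that uses the passage of the false literal in each variable gadget and the passage of a true literal in each clause gadget. We move one robot at a time and keep the others still. A train robot leaves its passage to the right, follows $P$ to its clause gadget, and enters its final passage from the left.

First move the robots of false literals, in right-to-left order of their starts. After that $P$ is empty, and the pivots use it. Finally move the robots of true literals, in right-to-left order of their final positions. In each phase, every start cell that the current robot crosses has already been vacated and every final cell that it crosses is still empty. All paths have length $O(mk)$, and $n\le2k^2$.
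\end{proof}

\begin{lemma}\label{lem:no}
If $Q$ is unsatisfiable, then every weakly-monotone plan $\Pi$ for $\I(Q,k)$ has $\norm{\len(\Pi)}_p\ge k^{2+1/p}/(18m)$.
\end{lemma}

\begin{proof}
Fix a pivot. During its active interval it crosses at least one passage of every gadget. Select one such passage in each gadget, and make the literals of the selected variable passages false. Some clause is violated by this assignment, so its selected passage belongs to an occurrence of a false literal. The pivot therefore crosses both the start cell and the final cell of each of the $k$ robots in the train of this occurrence.

By weak monotonicity, each of these robots stays in one of its two revolving areas throughout the active interval of the pivot. By Lemma~\ref{lem:cell}, it travels at least $1/6$ during that interval. The $k^2$ pivots have disjoint active intervals, so the $3mk$ train robots travel at least $k^3/6$ in total. H\"older's inequality gives
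\[
\norm{\len(\Pi)}_p\ge(3mk)^{1/p-1}k^3/6\ge k^{2+1/p}/(18m).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $1<p\le\infty$ and $\eps>0$.
\begin{enumerate}
\item[(i)] There are MRMP-RA instances with arbitrarily large $n$ in which every weakly-monotone plan $\Pi$ has $\norm{\len(\Pi)}_p=\Omega(n^{\theta_p})\norm{\dd}_p$.
\item[(ii)] It is NP-hard to approximate the infimum of $\norm{\len(\Pi)}_p$ over weakly-monotone plans within a factor of $n^{\theta_p-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix an unsatisfiable $Q$ and let $k$ grow. Then $\norm{\dd}_p=O(k^{1+2/p})$, so Lemma~\ref{lem:no} gives the ratio $\Omega(k^{1-1/p})=\Omega(n^{\theta_p})$. For (ii), take $k=(3m)^{\lceil2/\eps\rceil}$. The instance has polynomial size, and $m^2\le n^{\eps/2}$. The ratio between the bounds of Lemmas~\ref{lem:no} and~\ref{lem:yes} is $\Omega(n^{\theta_p}/m^2)$, which exceeds $n^{\theta_p-\eps}$ for large $m$.
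\end{proof}

By Theorem~\ref{thm:main} below, $\norm{\dd}_p$ in part (i) can be replaced by the optimum over all plans. We close the section by showing why that theorem bounds norms and not individual coordinates.

\begin{proposition}\label{prop:individual}
There are MRMP-RA instances with arbitrarily large $n$ that contain a robot with $d_i=6$ that travels $\Omega(\sqrt n)$ in every feasible plan.
\end{proposition}

\begin{proof}
Keep the two rooms and the $k^2$ pivots, and join the rooms by the corridor $[-k-10,k+10]\times[-1,1]$. Add cells centered at $(-3,0)$ and $(3,0)$, and a robot $R$ that has to go from one center to the other. Suppose that $R$ travels less than $k$.

Each pivot has a time interval in which its abscissa minus that of $R$ goes from $-4$ to $4$ and stays in $[-4,4]$. During this interval both robots are between the rooms, and their centers are within distance $5$. At some moment their abscissas agree. Their ordinates are then $1$ and $-1$, so the center of $R$ lies in the central square of a cell. If $R$ traveled at most $1/6$ during the interval, the pivot would cross this cell, contradicting Lemma~\ref{lem:cell}. By comparing areas, every moment belongs to at most $36$ of the intervals. Hence $R$ travels at least $\min\{k,k^2/216\}$.
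\end{proof}

\section{Algorithm}\label{sec:alg}

The \emph{core} $C_z$ of a site $z$ is the unit disc centered at $c_z$. Cores lie in $\F$, and by~\eqref{eq:sep} their interiors are disjoint. Sites $y,z$ are \emph{neighbors}, written $y\sim z$, if $\norm{c_y-c_z}\le2\sqrt3$; in particular $y\sim y$. The \emph{zone} of $y$ is
\[
U_y=\bigcup\,\{\interior A_v : v\sim z\sim y\text{ for some site }z\}.
\]
It lies within distance $2+4\sqrt3<9$ of $c_y$. By comparing areas of cores, every point lies in at most $\kappa=100$ zones. A robot waiting at $c_y$ will pay only for the traffic through $U_y$. For a path $\eta$, we write $\ell(\eta\cap U)$ for the length traversed inside $U$, counted with multiplicity.

\subparagraph{Overview of the Algorithm.}
There are three stages.
\begin{description}
\item[I.] For each $i$, compute a shortest path $\gamma_i$ in $\F$ from $c_{s_i}$ to $c_{f_i}$. By~\eqref{eq:sep}, its length $\ell_i$ satisfies $2\le\ell_i\le d_i+2\le2d_i$. Define the \emph{loads}
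\[
\alpha_{ji}=\frac{\ell(\gamma_i\cap U_{s_j})}{\kappa\,\ell_i},\qquad
\beta_{ji}=\frac{\ell(\gamma_i\cap U_{f_j})}{\kappa\,\ell_i},\qquad
\mu_{ji}=\alpha_{ji}+\beta_{ji}.
\]
A robot may receive a large total load, but no path creates much:
\begin{equation}\label{eq:col}
\sum_{j}\mu_{ji}\le1\qquad\text{for every }i.
\end{equation}

\item[II.] Renumber the robots, and assign to some indices $j$ a \emph{guide} $h(j)<j$ with $\alpha_{j,h(j)}>0$, so that no guide is used twice (Section~\ref{sec:guides}). For each such $j$, choose a \emph{connector}: a path in $\F$ of length less than $9$ from $c_{s_j}$ to a point of $\gamma_{h(j)}$. Corollary~\ref{cor:connector} shows that one exists. Let $\eta_j$ be the path that follows the connector and then runs backward along $\gamma_{h(j)}$ to $c_{s_{h(j)}}$.

\item[III.] Slide every robot straight from $s_i$ to $c_{s_i}$. Then, in \emph{round} $t=1,\dots,n$, perform the following moves, as described in Section~\ref{sec:move}.
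\begin{enumerate}
\item[(a)] Move $R_t$ to $c_{f_t}$. If $t$ has no guide, use $\gamma_t$. Otherwise use the reverse of $\eta_t$ followed by $\gamma_t$.
\item[(b)] If $t=h(j)$ for some $j$, move $R_j$ along $\eta_j$ to $c_{s_t}$.
\end{enumerate}
At the end, slide every robot straight from $c_{f_i}$ to $f_i$.
\end{description}

\subsection{Choosing the order and the guides}\label{sec:guides}

We need the following form of the rounding theorem of~\cite{BF,KLRTVV}, and include its short proof.

\begin{lemma}\label{lem:round}
Let a finite set $E$ be partitioned into groups, and let $x\in[0,1]^E$ sum to $1$ on each group. Let $B$ be a nonnegative matrix whose columns are indexed by $E$ and have sums at most $\tau$, where $\tau>0$. In polynomial time one can find $\bar x\in\{0,1\}^E$ that sums to $1$ on each group, vanishes wherever $x$ does, and satisfies $(B\bar x)_r\le(Bx)_r+\tau$ for every row $r$.
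\end{lemma}

\begin{proof}
Repeat the following while the set $E'$ of fractional coordinates of the current vector $x$ is nonempty. Let $g$ be the number of groups that meet $E'$, so that $\sum_{e\in E'}(1-x_e)=|E'|-g>0$. Permanently discard each row $r$ with $\sum_{e\in E'}B_{re}(1-x_e)\le\tau$. These expressions add up to at most $\tau(|E'|-g)$ over all rows, so fewer than $|E'|-g$ rows remain. Hence some nonzero direction supported on $E'$ preserves the $g$ group sums and the values of the remaining rows. Move $x$ in this direction until another coordinate becomes $0$ or $1$.

Integral coordinates never change. A row keeps its value until it is discarded, and afterward it can increase by at most $\tau$.
\end{proof}

Given the order and the guides, let $e(j)$ be the round in which $R_j$ leaves its start. Thus $e(j)=h(j)$ if $j$ has a guide, and $e(j)=j$ otherwise. Let
\[
\Lambda_t=\{t,\dots,n\}\cup\{h(j): j\ge t\text{ has a guide}\}.
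\]
Apart from connectors, rounds $1,\dots,t$ use only paths $\gamma_i$ with $i\le t$, and rounds $t,\dots,n$ use only paths $\gamma_i$ with $i\in\Lambda_t$. The next lemma is the combinatorial core of the paper. Part (ii) says that each robot leaves its start before much traffic has passed there. Part (iii) says that both sites of $R_t$ are quiet from round $t$ on, even when the trips of other robots to and from their waiting places are counted.

\begin{lemma}\label{lem:guides}
In polynomial time one can compute a numbering of the robots and an injective partial map $h$ such that
\begin{enumerate}
\item[(i)] $h(j)<j$ and $\alpha_{j,h(j)}>0$ whenever $h(j)$ is defined;
\item[(ii)] $\sum_{i\le e(j)}\alpha_{ji}\le4$ for every $j$;
\item[(iii)] $\sum_{i\in\Lambda_t}\mu_{ti}\le5$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Ordering.} We number the robots one at a time. Let $J$ be the set of robots without a number. For each $j\in J$ and each numbered robot $i$ we will have fixed a value $x_{ji}\ge0$, the extent to which $i$ guides $j$, with $\sum_{i\notin J}x_{ji}\le1$. The \emph{score} of $u\in J$ is
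\[
\sum_{i\in J}\mu_{ui}+\sum_{j\in J}\sum_{i\notin J}x_{ji}\,\mu_{ui}.
\]
By~\eqref{eq:col}, the scores add up to at most $2|J|$. In step $t$ we choose a robot of score at most $2$, give it the number $t$, and remove it from $J$. For each robot $j$ that remains in $J$ we set
\[
x_{jt}=\min\Bigl\{\frac{\alpha_{jt}}3,\ 1-\sum_{i<t}x_{ji}\Bigr\}.
\]
In the final numbering we therefore have
\begin{equation}\label{eq:score}
\sum_{i\ge t}\mu_{ti}+\sum_{j\ge t}\ \sum_{1\le i<t}x_{ji}\,\mu_{ti}\le2\qquad\text{for every }t.
\end{equation}
Put $x_{j0}=1-\sum_{1\le i<j}x_{ji}$; this variable stands for having no guide.

\emph{Rounding.} Apply Lemma~\ref{lem:round} with one group $\{(j,i):0\le i<j\}$ for each $j$, and with two kinds of rows. \emph{Capacity row} $i$, for $i\ge1$, has entry $2$ in each column $(j,i)$. \emph{Load row} $t$ has entry $\mu_{ti}$ in each column $(j,i)$ with $1\le i<t\le j$. All other entries are $0$. By~\eqref{eq:col}, the column sums are at most $\tau=3$. Define $h(j)=i$ if $\bar x_{ji}=1$ and $i\ge1$.

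Before rounding, capacity row $i$ has value at most $\frac23\sum_j\alpha_{ji}\le\frac23$. Hence $2|h^{-1}(i)|\le\frac23+3<4$, and $h$ is injective. Load row $t$ is the double sum in~\eqref{eq:score}, and it grows by at most $3$. This proves (iii). If $h(j)=i$, then $x_{ji}>0$, which proves (i).

For (ii), the variable selected in group $j$ was positive before rounding, so $\sum_{1\le i<e(j)}x_{ji}<1$. By the definition of $x_{ji}$, it follows that $x_{ji}=\alpha_{ji}/3$ for all $1\le i<e(j)$. Thus $\sum_{i<e(j)}\alpha_{ji}<3$, and the remaining term $\alpha_{j,e(j)}$ is at most $1$.
\end{proof}

\subsection{Executing a move}\label{sec:move}

Suppose that the robots are at the centers of distinct revolving areas. Let $\eta$ be a path in $\F$ from the position of a robot $R$ to an unoccupied center, and let $Z$ be the set of sites whose centers are occupied by the other robots. Following~\cite{SH,AGHT}, we route $R$ around the occupied cores. For each $z\in Z$, replace every maximal subpath of $\eta$ in $\interior C_z$ by a shortest arc of $\partial C_z$ with the same endpoints. Such an arc lies in $\F$, avoids the interiors of all cores, and is at most twice as long as the subpath it replaces. Robot $R$ follows the resulting path $\bar\eta$.

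As in~\cite{SH,AGHT}, the other robots retract as $R$ passes. We need a retraction under which they rest at the centers $c_y$, and react only when the \emph{center} of $R$ enters a nearby revolving area. The reason is that a robot resting off-center can be displaced through a narrow gap, by traffic whose route it cannot reach and so cannot use to escape.

Let $q$ be the current position of $R$. For $y\in Z$ put
\[
r_y=\norm{q-c_y}\ge1,\qquad \delta_y=\max_{z\in Z,\ z\sim y}\max\{0,\,2-r_z\}\in[0,1].
\]
The robot that occupies $A_y$ is placed at
\[
\rho_y(q)=\begin{cases}
c_y+(2-r_y)\,\dfrac{c_y-q}{r_y}&\text{if } r_y<2,\\[2mm]
c_y+\lambda_y\,(y-c_y),\ \text{ where }\lambda_y=\min\{r_y-2,\ \delta_y\},&\text{if } r_y\ge2.
\end{cases}
\]
In the first case the robot is \emph{pushed} by $R$. In the second it \emph{yields} toward $y$, to make room for pushed neighbors. Both expressions equal $c_y$ at $r_y=2$, so $\rho_y$ is continuous, and $\rho_y(q)\in C_y$ always. At the endpoints of $\bar\eta$ all $r_z$ are at least $2$, so every robot is at its center.

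\section{Correctness and Analysis of the Algorithm}\label{sec:analysis}

Section~\ref{sec:feas} shows that the connectors exist and that the robots do not collide. Section~\ref{sec:cost} bounds the length vector, and Section~\ref{sec:time} the running time.

\subsection{Feasibility}\label{sec:feas}

We use the standard description of shortest paths for a disc~\cite{Chew}: a shortest path in $\F$ is a $C^1$ concatenation of line segments and of arcs of unit circles centered at vertices of $\W$. In particular, its unit tangent is a $1$-Lipschitz function of arc length. Part (i) of the next lemma is a variant of~\cite[Lemma~3]{FFG}. We prove it directly because our centers may be only $2$ apart.

\begin{lemma}\label{lem:access}
Let $\gamma$ be a shortest path in $\F$ between the centers of two revolving areas, and let $z$ be a site.
\begin{enumerate}
\item[(i)] Every maximal subpath of $\gamma$ in $\interior A_z$ contains a point $q$ such that the segment $qc_z$ lies in $\F$.
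\item[(ii)] $\ell(\gamma\cap\interior A_z)\le16$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be a point of the subpath closest to $c_z$. We may assume $q\ne c_z$. Then $q$ is not an endpoint of $\gamma$, by~\eqref{eq:sep}. Choose coordinates with $c_z=(0,0)$ and $q=(0,r)$, where $0<r<2$. The tangent of $\gamma$ at $q$ is horizontal.

Suppose that an obstacle point $o=(o_1,o_2)$ is at distance less than $1$ from $qc_z$; by symmetry let $o_1\ge0$. Since $\norm{o}\ge2$ and $\norm{o-q}\ge1$, we have $o_1<1$ and $\sqrt3<o_2<r$. Parameterize $\gamma$ by arc length with $\gamma(0)=q$ and $\gamma'(0)=(1,0)$. Then $\norm{\gamma(\sigma)-(\sigma,r)}\le\sigma^2/2$. So, as long as $\gamma(\sigma)$ is defined and $0\le\sigma\le o_1$,
\[
\norm{\gamma(\sigma)-o}<(o_1-\sigma)+(2-\sqrt3)+\sigma^2/2 .
\]
If $\gamma(o_1)$ is defined, its distance from $o$ is less than $1$, contradicting $\gamma\subseteq\F$. Otherwise $\gamma$ ends at some $\sigma<o_1$, at distance less than $2$ from $o$. This is also impossible, because the endpoint is the center of a revolving area.

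(ii) Let $g(\sigma)=\norm{\gamma(\sigma)-c_z}^2$ on a maximal subpath, so that $0\le g\le4$. On a line segment, $g''=2$. On an arc centered at a vertex $v$ we have $\gamma''=v-\gamma$ and $\norm{v-c_z}\ge2$, and therefore
\[
g''=2+2\langle\gamma-c_z,\,v-\gamma\rangle=1+\norm{v-c_z}^2-g\ge1 .
\]
If the subpath has length $l$, then $g$ is at most $4-l^2/8$ at its midpoint, so $l<6$. Since $\gamma$ is a shortest path, any two of the points given by (i) are less than $4$ apart along $\gamma$. Hence all the maximal subpaths lie in one subpath of length at most $6+4+6$.
\end{proof}

\begin{corollary}\label{cor:connector}
If $\gamma_i$ meets $U_y$, then $\F$ contains a path of length less than $9$, made of at most three segments, from $c_y$ to a point of $\gamma_i$.
\end{corollary}

\begin{proof}
If $y\sim z$, then a point at distance less than $1$ from the segment $c_yc_z$ is at distance less than $\sqrt{3+1}=2$ from one of its endpoints. Thus the segment lies in $\F$. Now let $\gamma_i$ meet $\interior A_v$, where $v\sim z\sim y$. Go from $c_y$ to $c_z$, then to $c_v$, and then to the point given by Lemma~\ref{lem:access}(i).
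\end{proof}

We turn to collisions. The next lemma, and the angle argument in Case~1 below, are from~\cite{AGHT}.

\begin{lemma}\label{lem:segments}
For distinct sites $y,z$, the segments $c_yy$ and $c_zz$ are at distance at least $2$.
\end{lemma}

\begin{proof}
Consider $c_y+\lambda(y-c_y)$ and $c_z+\lambda'(z-c_z)$, where by symmetry $0\le\lambda'\le\lambda\le1$. By~\eqref{eq:sep}, their distance is at least $\norm{y-c_z}-(1-\lambda)-\lambda'\ge2$.
\end{proof}

\begin{lemma}\label{lem:nocollision}
No two robots collide during a move.
\end{lemma}

\begin{proof}
Let $q$ be the position of the moving robot. A pushed robot is at distance exactly $2$ from $q$, and a yielding robot at distance at least $r_y-\lambda_y\ge2$. Two yielding robots do not collide, by Lemma~\ref{lem:segments}. For the remaining pairs $y\ne z$ in $Z$ we use the identity
\begin{equation}\label{eq:stewart}
\norm{w-(1-t)u-tv}^2=(1-t)\norm{w-u}^2+t\norm{w-v}^2-t(1-t)\norm{u-v}^2 .
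\end{equation}

\emph{Case 1: both robots are pushed.} Then $c_yc_z$ is the longest side of the triangle $qc_yc_z$, so the angle at $q$ is at least $60^\circ$. The points $\rho_y(q)$ and $\rho_z(q)$ lie on the two rays of this angle at distance $2$ from $q$. They are therefore at least $2$ apart.

In the other two cases the robot of $z$ is pushed and the robot of $y$ yields. Write $w=\rho_y(q)$, $\lambda=\lambda_y$, and $a=r_z\in[1,2)$. Note that $\norm{\rho_z(q)-c_z}=2-a\le1$.

\emph{Case 2: $y\not\sim z$.} By~\eqref{eq:stewart} and~\eqref{eq:sep},
\[
\norm{c_z-w}^2\ge12(1-\lambda)+9\lambda-\lambda(1-\lambda)\ge9,
\]
and hence $\norm{w-\rho_z(q)}\ge2$.

\emph{Case 3: $y\sim z$.} We have $\norm{w-c_z}\ge\norm{y-c_z}-(1-\lambda)\ge2+\lambda$. If $\lambda=\delta_y$, then $\lambda\ge2-a$, and the triangle inequality finishes the proof. Otherwise $\lambda=r_y-2$, so $\norm{w-q}\le2+2\lambda$. Suppose that $\norm{w-\rho_z(q)}<2$. Since $c_z=(1-\frac a2)q+\frac a2\rho_z(q)$, identity~\eqref{eq:stewart} yields
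\[
(2+\lambda)^2<\Bigl(1-\frac a2\Bigr)(2+2\lambda)^2+2a-a(2-a)=2(2-a)(1+\lambda)^2+a^2 .
\]
The right-hand side is convex in $a$. It equals $3+4\lambda+2\lambda^2$ at $a=1$ and $4$ at $a=2$. Both values are at most $(2+\lambda)^2$ because $0\le\lambda\le1$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:feasible}
The algorithm returns a feasible two-move plan.
\end{corollary}

\begin{proof}
The slides at the beginning and at the end stay in the cores and are collision-free by Lemma~\ref{lem:segments}. Only $R_t$ ever occupies $c_{f_t}$. When a robot is sent to $c_{s_t}$, robot $R_t$ has already left, and no other robot is sent there because $h$ is injective. Thus every move ends at an unoccupied center, and Lemma~\ref{lem:nocollision} applies. Robot $R_j$ makes one move in round $j$ and, if it has a guide, one in round $h(j)$.
\end{proof}

\subsection{Cost of the plan}\label{sec:cost}

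\begin{lemma}\label{lem:movecost}
In a move along $\eta$, the moving robot travels at most $2\ell(\eta)$, and the robot at $c_y$, $y\in Z$, travels at most $2\ell(\eta\cap U_y)$.
\end{lemma}

\begin{proof}
The first claim holds by the construction of $\bar\eta$. For the second, we first show that $\rho_y(q)$ never moves faster than $q$. While the robot yields, this holds because $\lambda_y$ is a $1$-Lipschitz function of $q$ and $\norm{y-c_y}\le1$. While it is pushed, write $q=c_y-ru$ with $\norm u=1$ and $1\le r<2$, so that $\rho_y(q)=c_y+(2-r)u$. The squared speeds of $q$ and $\rho_y(q)$ are $\dot r^2+r^2\norm{\dot u}^2$ and $\dot r^2+(2-r)^2\norm{\dot u}^2$, and $2-r\le r$.

Next, $\rho_y(q)=c_y$ whenever $q$ is outside $V_y=\bigcup_{z\sim y}\interior A_z$. So the robot travels at most $\ell(\bar\eta\cap V_y)$. We have $V_y\subseteq U_y$. If a replacement arc on $\partial C_v$ meets $\interior A_z$ with $z\sim y$, then $\norm{c_v-c_z}<3$. Hence $v\sim z$, and the subpath that this arc replaces lies in $U_y$. It follows that $\ell(\bar\eta\cap V_y)\le2\ell(\eta\cap U_y)$.
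\end{proof}

A nonnegative matrix is \emph{doubly substochastic} if all its row sums and column sums are at most $1$.

\begin{lemma}\label{lem:total}
The plan $\Pi$ returned by the algorithm satisfies $\len(\Pi)\le K\cdot M\dd$ coordinatewise, where $M$ is a doubly substochastic matrix and $K$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $j$. The two slides cost $R_j$ at most $2$. Its own moves cost at most $2\ell_j+4\ell_{h(j)}+O(1)$. Here and below, terms involving $h(j)$ are omitted if $j$ has no guide.

During the moves of other robots, $R_j$ waits at $c_{s_j}$ only in rounds up to $e(j)$, at $c_{s_{h(j)}}$ only in rounds from $h(j)$ on, and at $c_{f_j}$ only in rounds from $j$ on. The connector of $R_i$ is traversed twice and lies within distance $9$ of $c_{s_i}$. By~\eqref{eq:sep}, each zone meets $O(1)$ connectors, so all connectors together cost $R_j$ only $O(1)$. Each path $\gamma_i$ is traversed, wholly or in part, at most three times: once by $R_i$, and twice by the robot whose guide is $i$. Lemma~\ref{lem:movecost} therefore gives
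\[
\ell(\pi_j)\le O(1)+2\ell_j+4\ell_{h(j)}
+6\kappa\Bigl(\sum_{i\le e(j)}\alpha_{ji}\,\ell_i+\sum_{i\in\Lambda_{h(j)}}\alpha_{h(j),i}\,\ell_i+\sum_{i\in\Lambda_j}\beta_{ji}\,\ell_i\Bigr).
\]
Since $\ell_j\ge2$, the additive constant is $O(\ell_j)$. Hence $\ell(\pi_j)\le\sum_iT_{ji}\ell_i$, where $T$ is the matrix of coefficients on the right-hand side.

By Lemma~\ref{lem:guides}(ii) and (iii), the loads in the three sums add up to at most $4$, $5$, and $5$. So $T$ has row sums $O(1)$. For a fixed $i$, inequality~\eqref{eq:col} and the injectivity of $h$ give $\sum_j(\alpha_{ji}+\beta_{ji})\le1$, $\sum_j\alpha_{h(j),i}\le1$, and $|h^{-1}(i)|\le1$. So $T$ also has column sums $O(1)$. As $\ell_i\le2d_i$, scaling $T$ proves the lemma.
\end{proof}

\subsection{Running-time Analysis}\label{sec:time}

We work in the real RAM model and assume, as is usual for shortest paths of discs, that lengths of circular arcs can be evaluated. The paths $\gamma_i$ can be computed in polynomial time and have $O(m)$ pieces each~\cite{CW,AGHT}. A zone is a union of $O(1)$ discs, so the loads and the connectors can be computed in polynomial time. Lemma~\ref{lem:guides} requires $n$ greedy steps and the solution of $O(n^2)$ linear systems.

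There are fewer than $2n$ moves. In each of them $\bar\eta$ has polynomially many segments and arcs. On one such piece, the formula for $\rho_y$ changes only at solutions of $O(1)$ algebraic equations of constant degree. The plan thus has a description of polynomial size, which can be computed in polynomial time.

\begin{theorem}\label{thm:main}
Let $\I$ be an instance of MRMP-RA with $n$ unit discs, $2n$ distinct sites, and a polygonal workspace with $m$ vertices. If $\I$ has a feasible plan, then in time polynomial in $n$ and $m$ one can compute a two-move plan $\Pi$ such that, for every symmetric norm $N$ and every feasible plan $\Pi'$,
\[
N(\len(\Pi))\le K\cdot N(\dd)\le K\cdot N(\len(\Pi')).
\]
Here $K$ is an absolute constant. In particular, $\max_i\ell(\pi_i)\le K\max_id_i$ and $\sum_i\ell(\pi_i)\le K\sum_id_i$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:feasible} and Lemma~\ref{lem:total}, it suffices to show $N(M\dd)\le N(\dd)$. By the integrality of the bipartite matching polytope, $M$ is a convex combination of $0/1$ matrices $P$ with at most one $1$ in each row and each column. Each of these satisfies $N(P\dd)\le N(\dd)$, by the symmetry and monotonicity of $N$.
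\end{proof}

Omitting Stage II gives the upper bound that matches Theorem~\ref{thm:hard}.

\begin{proposition}\label{prop:onemove}
For every feasible planar instance of MRMP-RA, one can compute in polynomial time a weakly-monotone plan $\Pi$ with $\norm{\len(\Pi)}_p=O(n^{\theta_p})\norm{\dd}_p$ for all $1\le p\le\infty$.
\end{proposition}

\begin{proof}
Run Stage III in any order and without guides. This is a one-move plan, and Lemma~\ref{lem:movecost} gives $\ell(\pi_j)\le3\ell_j+2\kappa\sum_i\mu_{ji}\ell_i$. By Lemma~\ref{lem:access}(ii), $\mu_{ji}=O(1/\ell_i)$. A path of length at most $l$ that meets $U_y$ starts within distance $l+9$ of $c_y$, so there are at most $(l+10)^2$ such paths $\gamma_i$. Since all $\ell_i\ge2$, the $k$th shortest path that meets $U_y$ has length $\Omega(\sqrt k)$. The matrix $(\mu_{ji})$ therefore has row sums $O(\sum_{k\le n}k^{-1/2})=O(\sqrt n)$. By H\"older's inequality and~\eqref{eq:col}, for finite $p$,
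\[
\sum_j\Bigl(\sum_i\mu_{ji}\ell_i\Bigr)^p\le\sum_j\Bigl(\sum_i\mu_{ji}\Bigr)^{p-1}\sum_i\mu_{ji}\ell_i^p\le O(\sqrt n)^{p-1}\sum_i\ell_i^p .
\]
The case $p=\infty$ follows from the row sums alone.
\end{proof}

\section{Higher Dimensions}\label{sec:dim}

The definitions extend to unit balls in a polyhedral workspace in $\reals^\nu$, which is the setting of~\cite{SH}. We say that an instance has \emph{clearance} $\omega\ge2$ if the ball of radius $\omega$ around each center $c_z$ lies in $\W$. The separation~\eqref{eq:sep} between robots is unchanged. The value $\sqrt5$ below is the one used by Solovey et al.~\cite{SYZH} to let a blocking disc join the path that it blocks. Farhana et al.~\cite{FFG} showed that less is enough for that purpose in the plane. In $\reals^3$, our bound needs all of it.

\begin{theorem}\label{thm:dim}
\begin{enumerate}
\item[(i)] Every feasible instance in $\reals^\nu$ with distinct sites and clearance $\sqrt5$ has a two-move plan $\Pi$ with $N(\len(\Pi))\le K_\nu N(\dd)$ for all symmetric norms $N$, where $K_\nu$ depends only on $\nu$.
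\item[(ii)] For each fixed $2\le\omega<\sqrt5$ and each $n\ge2$, there is a feasible instance in $\reals^3$ with clearance $\omega$ and $\max_id_i=O(n^{1/3})$, in which one of the robots travels $\Omega(n)$ in every feasible plan.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The packing constants, including $\kappa$, now depend on $\nu$. The subpaths inside cores, of which there are at most countably many, are replaced by great-circle arcs. The only other use of planarity in constructing the plan and bounding its cost is Lemma~\ref{lem:access}(i). With clearance $\sqrt5$, its conclusion holds for \emph{every} $q\in\F\cap\interior A_z$. Indeed, a point at distance less than $1$ from the segment $qc_z$ is at distance less than $1$ from $q$ or less than $\sqrt{4+1}$ from $c_z$.

(ii) We confine one robot to a cage and lead all the others past it on three sides.

\emph{Construction.} Write points as $(u,x)\in\reals^2\times\reals$. Let $r_0=\sqrt{\omega^2-1}\in[\sqrt3,2)$ and fix $r$ with $r_0<r<2$. Let $u_1,u_2,u_3$ be the vertices of an equilateral triangle inscribed in the circle $\norm u=r$. The \emph{track} is the polygonal path through
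\[
(u_1,-14),\quad(u_1,10),\quad(u_2,10),\quad(u_2,-10),\quad(u_3,-10),\quad(u_3,14).
\]
Let $\W_0$ be the union of the closed $1$-neighborhood of the track, the \emph{cage} $\{\norm u\le\omega,\ |x|\le6\}$, and two cubes of side $O(n^{1/3})$. The cubes are centered on the $x$-axis and lie in $x\le-12$ and $x\ge12$, each with a face in the bounding plane. A robot $R$ has to go from $(0,-3)$ to $(0,3)$. The other $n-1$ robots, the \emph{pivots}, go from the first cube to the second. Their sites lie on grids of spacing $6$, at distance at least $3$ from the faces of the cubes. All revolving areas are centered at their sites.

\emph{The free space.} Let $\F_0$ be the free space of $\W_0$, and consider $(u,x)\in\F_0$ with $|x|\le8$. The cross-section of $\W_0$ at height $x$ contains the planar unit disc around $u$. This cross-section is the union of three disjoint unit discs around the $u_k$ and, if $|x|\le6$, the disc of radius $\omega$ around the origin. If $|x|>6$, then $u$ is one of the $u_k$. If $\norm u\ge r_0$, then the open half-circle $\{u+v:\norm v=1,\ \langle u,v\rangle>0\}$ avoids the disc of radius $\omega$. Being connected, it lies in a single one of the three unit discs, and again $u$ is one of the $u_k$.

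Put $G=\{\norm u\le r_0,\ |x|\le6\}$ and $E_k=\{u_k\}\times[-8,8]$. The triangle has height $3r/2>2$, so $\W_0\cap\{|x|\ge8\}$ has four components. Call them $X_0,X_1,X_2,X_3$ in their order along the track. We have shown that $\F_0$ is covered by $G$ and the chain
\[
X_0,\ E_1,\ X_1,\ E_2,\ X_2,\ E_3,\ X_3 .
\]
Nonconsecutive members of the chain are disjoint, and $G$ is disjoint from all of them. Fix $0<\eps<(2-r)/2$, depending only on $\omega$ and $r$, so that the same is true of their closed $\eps$-neighborhoods. We denote these by a superscript $\eps$.

Let $\W\supseteq\W_0$ be a polyhedron so close to $\W_0$ that its free space lies in $\F_0^\eps$. This is possible by compactness: if unit balls fit into arbitrarily small neighborhoods of $\W_0$, then every limit point of their centers lies in $\F_0$. The instance with workspace $\W$ has clearance $\omega$ and $d_i=O(n^{1/3})$ for all $i$. It is feasible, because Stage III without guides needs only clearance $2$.

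\emph{The lower bound.} In any plan, the center of $R$ stays in $G^\eps$, and the center of each pivot stays in the $\eps$-neighborhood of the chain. For a pivot, let $t_1$ be the first time it reaches $X_3^\eps$, and let $t_0$ be the last earlier time at which it is in $X_0^\eps$. During $[t_0,t_1]$ it stays within distance $\eps$ of the five middle members of the chain, and it traverses each $E_k^\eps$ from $X_{k-1}^\eps$ to $X_k^\eps$. In particular, it passes within distance $\eps$ of every point $(u_k,x)$ with $|x|\le6$.

At time $t_0$, the center of $R$ is within distance $\eps$ of some $(u,x)\in G$. Choose $k$ with $\langle u,u_k\rangle\ge r\norm u/2$. Then
\[
\norm{u-u_k}^2\le r^2+\norm u^2-r\norm u\le r^2 .
\]
So the pivot comes within distance $r+2\eps$ of the position that $R$ had at time $t_0$. Consequently $R$ travels at least $2-r-2\eps>0$ during $[t_0,t_1]$. The five middle members lie in a region of constant volume, so each moment belongs to the intervals of only $O(1)$ pivots. Summing over the pivots shows that $R$ travels $\Omega(n)$.
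\end{proof}

\section{Conclusion}

For unit discs with revolving areas, weakly-monotone plans lose only a constant factor in total length, but they lose a polynomial factor in every other $p$-norm in the worst case. Allowing each robot one stopover, at the vacated start of another robot, gives a single plan that is within a constant factor of optimal for all symmetric norms.

Several questions remain. We have not tried to optimize the constant, and our hardness result concerns only weakly-monotone plans, so the best ratio for the longest path over unrestricted plans is open. The waiting places are available because start and final positions are distinct; it would be interesting to handle instances in which the robots permute a common set of positions. Our algorithm chooses the order of the robots, so unlike that of~\cite{AGHT} it does not run online. Finally, Theorem~\ref{thm:dim}(ii) shows that $\max_id_i$ is a poor lower bound in $\reals^3$ at clearance $2$, but it does not exclude a constant-factor approximation based on a better one.

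\end{document}
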